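# Unit-Vector Control under Saturating Actuators: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vitório, Coutinho, Bessa, Rodrigues and Oliveira state that certain linear matrix inequalities (LMIs) yield a finite-time stabilizing unit vector controller for a polytopic plant with saturating actuators. As stated, their theorem is false: the LMIs admit a gain for which every nonzero trajectory diverges. We give a short proof of a corrected theorem. If the LMI variable $X$ also satisfies $X\succeq I$, the origin is globally finite-time stable. The constant in this extra condition cannot be lowered. Without the condition, global finite-time stability holds once the gain is divided by an explicit number, or the state is normalized by a weighted norm. The proof evaluates the LMI at one vector and differentiates one norm.

## I. Introduction

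Unit vector control (UVC) is a classical multivariable sliding mode technique [1], and quadratic Lyapunov functions have long been used in its analysis [2]. For polytopic plants without saturation, Coutinho et al. [3] derived design LMIs from the function $\sigma^\top P\sigma/\|\sigma\|$. Geromel, Hsu and Nunes [4] worked with $\sigma^\top P\sigma$ instead, and bounded the reaching time by a multiple of its square root.

Vitório et al. [5] extended the design of [3] to saturating actuators through the generalized sector condition [6], [7]. Their proof uses a nonlinear change of coordinates, a projection matrix, a congruence, Schur complements and a completion of squares. We know of no other proof and no earlier correction.

The theorem of [5] cannot be proved at its stated strength, because it is false. With unit saturation levels, its LMIs accept the gain $K=[1\ \ {-3}]^\top$ for the input matrix $B=[2\ \ 1]$. Although $BK=-1$, the saturated loop is $\dot\sigma=\operatorname{sign}\sigma$. This note therefore repairs the statement and gives the repaired version a shorter proof. It contains:

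- a proof that the LMIs of [5] give global finite-time stability under one extra bound on the gains, which follows from $X\succeq I$ and still permits saturation;
- two modified control laws that are globally finite-time stabilizing under the LMIs of [5] alone;
- a reaching time estimate under the extra bound, within a factor $3^{1/4}$ of the one asserted in [5];
- exact counterexamples, which also show that the constant in the extra bound is sharp.

The ingredients of the proof are known. The Lyapunov function is the square root of the one in [4], and Lemma 1 is the sector condition of [6], [7]. It is already observed in [4] that an ellipsoidal LMI bounds a unit vector input only up to a factor involving $\lambda_{\max}(P)$, which is the factor overlooked in [5]. Normalization by a weighted norm is in the spirit of Polyakov's homogeneous unit control [8].

**Outline.** Section II recalls the claim of [5]. Section III proves the corrected theorem and estimates the reaching time. Section IV gives the counterexamples, and Section V concludes.

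**Notation.** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\|\sigma\|_P=(\sigma^\top P\sigma)^{1/2}$ for $P\succ0$. The subscript $(\ell)$ selects a row of a matrix or an entry of a vector, and $\mathbb N_{\le p}=\{1,\dots,p\}$.

## II. Problem Formulation

The plant and the control law are

$$\dot\sigma=B\operatorname{sat}(u),\qquad B\in\mathcal B=\operatorname{co}\{B_1,\dots,B_N\},\tag{1}$$

$$u=K\sigma/\|\sigma\|.\tag{2}$$

Here $\sigma\in\mathbb R^n$, $u\in\mathbb R^m$, and $\operatorname{sat}$ clips $u_{(\ell)}$ to $[-\bar u_\ell,\bar u_\ell]$, where $\bar u_\ell>0$. The dead zone is $\psi(u)=u-\operatorname{sat}(u)$.

A solution is a locally absolutely continuous function that satisfies the closed-loop equation for almost every $t$ with $\sigma(t)\ne0$. This includes all Filippov solutions. The origin is *globally finite-time stable* if it is Lyapunov stable and every solution vanishes from some finite time $T_r$ onward.

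Fix $\mu>0$. The unknowns are symmetric matrices $X,\tilde Q\in\mathbb R^{n\times n}$, a diagonal matrix $S\in\mathbb R^{m\times m}$, and $Z,Y\in\mathbb R^{m\times n}$. Put

$$\Lambda(B)=\begin{bmatrix}BZ+Z^\top B^\top+\frac\mu4I+\tilde Q&Y^\top-BS&Z^\top B^\top\\ Y-SB^\top&-2S&0\\ BZ&0&-\mu I\end{bmatrix}.$$

The conditions of [5] are

$$X\succ0,\quad S\succ0,\quad\tilde Q\succeq0,\quad\Lambda(B_i)\prec0\quad(i\in\mathbb N_{\le N}),\tag{3}$$

$$\begin{bmatrix}X&(Z-Y)_{(\ell)}^\top\\ (Z-Y)_{(\ell)}&\bar u_\ell^2\end{bmatrix}\succeq0\quad(\ell\in\mathbb N_{\le m}).\tag{4}$$

In [5] the vertex index is missing from the block $Y^\top-BS$, and we restore it. The sign of $\tilde Q$ is also left unstated there, although the proof needs $\tilde Q\succ0$. Neither point affects our counterexamples, which have a single known $B$ and $\tilde Q\succ0$.

Set $P=X^{-1}$, $K=ZP$, $L=YP$ and $Q=P\tilde QP$. In the coordinates $z=\sigma/\sqrt{\|\sigma\|}$, define

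$$\Omega=\{z:z^\top Pz\le1\},\qquad\mathcal D_u=\{z:|(K-L)_{(\ell)}z|\le\bar u_\ell,\ \ell\in\mathbb N_{\le m}\}.$$

In the original coordinates, $\Omega$ is the set where $V(\sigma)=\sigma^\top P\sigma/\|\sigma\|$ is at most $1$, with $V(0)=0$. Theorem 1 of [5] asserts that (3) and (4) imply:

- **(C1)** the origin of (1)–(2) is finite-time stable;
- **(C2)** $\Omega$ lies in its domain of attraction;
- **(C3)** $\Omega\subset\mathcal D_u$.

**Problem 1.** Decide which of (C1)–(C3) follow from (3) and (4), and find a condition that restores the others.

The answer is expressed through the number

$$\gamma=\max_{\ell}\ \|K_{(\ell)}-L_{(\ell)}\|/\bar u_\ell .$$

## III. Main Results

### A. Preliminary result

**Lemma 1** ([6], [7]). *If $|h_{(\ell)}|\le\bar u_\ell$ for all $\ell$ and $U\succ0$ is diagonal, then $\psi(u)^\top U(\operatorname{sat}(u)-h)\ge0$ for every $u$.*

*Proof.* Write $w=\psi(u)$. If $w_{(\ell)}\neq0$, then $\operatorname{sat}(u)_{(\ell)}=\bar u_\ell\operatorname{sign}w_{(\ell)}$. So the $\ell$-th term of the sum is $U_{\ell\ell}\,(|w_{(\ell)}|\bar u_\ell-w_{(\ell)}h_{(\ell)})\ge0$. ∎

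### B. Control design condition

Allowing any norm in the denominator of (2) costs nothing and covers all the repairs at once.

**Theorem 1.** *Assume (3), and let $\nu$ be a norm on $\mathbb R^n$ such that*

$$|(K-L)_{(\ell)}\sigma|\le\bar u_\ell\,\nu(\sigma)\qquad(\sigma\in\mathbb R^n,\ \ell\in\mathbb N_{\le m}).\tag{5}$$

*Then, for every $B\in\mathcal B$, the origin of (1) with $u=K\sigma/\nu(\sigma)$ is globally finite-time stable.*

*Proof.* Since $\Lambda$ is affine, $\Lambda(B)\prec0$. Evaluating its quadratic form at $(x,S^{-1}w,0)$ gives, for all $x$ and $w$,

$$2x^\top B(Zx-w)+2w^\top S^{-1}(Yx-w)+x^\top\tilde Qx+\tfrac\mu4\|x\|^2\le0.\tag{6}$$

For $\sigma\ne0$, take $x=P\sigma/\nu(\sigma)$, so that $u=Zx$. Take $w=\psi(u)$ and $h=(Z-Y)x$. Then

$$B(Zx-w)=\dot\sigma,\qquad Yx-w=\operatorname{sat}(u)-h,$$

and $|h_{(\ell)}|\le\bar u_\ell$ by (5). By Lemma 1, the second term of (6) is nonnegative. Hence $2x^\top\dot\sigma\le-\frac\mu4\|x\|^2$, and

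$$\frac d{dt}\|\sigma\|_P=\frac{\nu(\sigma)}{\|\sigma\|_P}\,x^\top\dot\sigma\le-\frac{\mu\|P\sigma\|^2}{8\,\nu(\sigma)\|\sigma\|_P}\le-c\tag{7}$$

for a constant $c>0$, because all norms on $\mathbb R^n$ are equivalent.

The continuous function $\|\sigma(t)\|_P$ thus falls at rate at least $c$ wherever it is positive, and in particular cannot leave zero. Therefore

$$\|\sigma(t)\|_P\le\max\{\|\sigma(0)\|_P-ct,\,0\},$$

which gives both Lyapunov stability and finite-time convergence. ∎

**Corollary 1** (corrected form of [5, Theorem 1]). *Assume (3) and (4), and let $B\in\mathcal B$.*

*(a) $\Omega\subset\mathcal D_u$, and $\gamma\le\sqrt{\lambda_{\max}(P)}$.*

*(b) If $\gamma\le1$, in particular if $X\succeq I$, then the origin of (1)–(2) is globally finite-time stable. Thus (C1)–(C3) all hold.*

*(c) For any value of $\gamma$, the origin of (1) is globally finite-time stable under each of the laws*

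$$u=\frac{K\sigma}{\max\{1,\gamma\}\,\|\sigma\|},\qquad u=\frac{K\sigma}{\|\sigma\|_P}.$$

*Proof.* By a Schur complement, (4) says that $|(Z-Y)_{(\ell)}x|^2\le\bar u_\ell^2\,x^\top Xx$ for all $x$. With $x=P\sigma$, this is (5) for $\nu=\|\cdot\|_P$, and (a) follows. By the definition of $\gamma$, (5) also holds for $\nu=\max\{1,\gamma\}\|\cdot\|$. Theorem 1, applied to these two norms, gives (b) and (c). ∎

The condition $X\succeq I$ does not affect the feasibility of (3)–(4). Since $\Lambda$ does not contain $X$, one may replace $X$ by $tX$ for any $t\ge1$, which divides the gain by $t$.

**Remark 1.** The argument in [5] has two gaps.

First, the input is $Kz/\|z\|$, not $Kz$. The sector condition is therefore needed on the unit sphere, whereas (4) provides it only on $\Omega$. The unit sphere lies in $\mathcal D_u$ exactly when $\gamma\le1$.

Second, with $\Pi_\sigma=\sigma\sigma^\top/\|\sigma\|^2$ one has $\dot z=\|\sigma\|^{-1/2}(I-\frac12\Pi_\sigma)\dot\sigma$. The equation for $\dot z$ in [5] omits the term $\frac12\|\sigma\|^{-1/2}\Pi_\sigma B\psi(u)$. So adding the hypothesis $\gamma\le1$ does not by itself complete that argument.

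### C. Guaranteed reaching time

The bound $T_r\le V(\sigma_0)/\lambda_{\min}(Q)$, with $\sigma_0=\sigma(0)$, is not part of the theorem in [5], but it is asserted in the proof and used for design. Under $\gamma\le1$ we recover it up to a factor $3^{1/4}<1.32$. We do not prove it with factor $1$ for the LMIs (3).

**Proposition 1.** *Assume (3), $\tilde Q\succ0$ and $\gamma\le1$, and put $q=\lambda_{\min}(Q)$. For every $B\in\mathcal B$, the solutions of (1)–(2) satisfy*

$$T_r\le\frac{\|\sigma_0\|_P}{q}\,\min\Big\{\sqrt{\lambda_{\max}(P)},\ 3^{1/4}\sqrt{\lambda_{\min}(P)}\Big\}\le3^{1/4}\,\frac{V(\sigma_0)}{q}.$$

*Proof.* Repeat the proof of Theorem 1 with $\nu=\|\cdot\|$ and the test vector $(x,S^{-1}w,BZx/\mu)$. The last two terms of (6) are then replaced by

$$R(x)=x^\top\tilde Qx+\tfrac\mu4\|x\|^2+\tfrac1\mu\|BZx\|^2.$$

With $e=\sigma/\|\sigma\|$ and $p=e^\top Pe$, the estimate (7) becomes

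$$\frac d{dt}\|\sigma\|_P\le-\frac{R(Pe)}{2\sqrt p}.\tag{8}$$

Setting $w=0$ in the modified inequality (6) gives, for all $x$ and all $\theta>0$,

$$R(x)\le-2x^\top BZx\le\theta\|x\|^2+\tfrac1\theta\|BZx\|^2.$$

For $\theta=\mu/2$, the right side equals $2R(x)-2x^\top\tilde Qx$. Hence $R(Pe)\ge2e^\top Qe\ge2q$.

For $\theta=\mu$, we obtain $\tilde Q\preceq\frac{3\mu}4I$. Hence $q\le\frac{3\mu}4\lambda^2$, where $\lambda=\lambda_{\min}(P)$. Since $\|Pe\|\ge p$,

$$R(Pe)\ge q+\frac\mu4p^2\ge q\Big(1+\frac{p^2}{3\lambda^2}\Big)\ge\frac{2qp}{\sqrt3\,\lambda}.$$

The first lower bound on $R(Pe)$ makes the decay rate in (8) at least $q/\sqrt{\lambda_{\max}(P)}$. The geometric mean of the two lower bounds makes it at least $q/(3^{1/4}\sqrt\lambda)$. Integrating proves the first inequality. The second follows from $\sqrt\lambda\,\|\sigma_0\|\le\|\sigma_0\|_P$. ∎

The design problem of [5] can be repaired without losing convexity. Given $\mu,\rho>0$, maximize $\beta>0$ subject to (3) and

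$$X\succeq\beta I,\qquad\begin{bmatrix}\tilde Q&X\\X&\rho I\end{bmatrix}\succeq0,\qquad\begin{bmatrix}X&(Z-Y)_{(\ell)}^\top\\(Z-Y)_{(\ell)}&\beta\bar u_\ell^2\end{bmatrix}\succeq0\quad(\ell\in\mathbb N_{\le m}).$$

This is the problem of [5] with $\beta=1/\varphi$, except for the new factor $\beta$ in the last LMI. At any feasible point, $P\preceq I/\beta$, $q\ge1/\rho$, and

$$|(K-L)_{(\ell)}\sigma|^2\le\beta\bar u_\ell^2\|\sigma\|_P^2\le\bar u_\ell^2\|\sigma\|^2,$$

so $\gamma\le1$. Proposition 1 then gives $T_r\le\rho$ on the ball $\|\sigma_0\|\le\beta$, and $T_r\le3^{1/4}\rho$ on $\Omega$.

**Remark 2.** The factor $1$ can be obtained by changing the LMI. Replace the zero blocks $(2,3)$ and $(3,2)$ of $\Lambda(B)$ by $-SB^\top$ and $-BS$. Assume (3) for this matrix, together with $\tilde Q\succ0$ and $\gamma\le1$. With $x=Pe$ and $w=\psi(u)$, the test vector $(x,S^{-1}w,\dot\sigma/\mu)$ and Lemma 1 give

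$$\dot V=2x^\top\dot\sigma-p\,e^\top\dot\sigma\le2x^\top\dot\sigma+\tfrac\mu4\|x\|^2+\tfrac1\mu\|\dot\sigma\|^2\le-q.$$

Hence $T_r\le V(\sigma_0)/q$.

## IV. Numerical Results

All computations below are exact. In the first two examples, $B$ is known, $\bar u_1=\bar u_2=1$, and $BZ=-\mu I$. We choose

$$Y=0,\qquad\tilde Q=\frac\mu4I,\qquad S=\frac{\mu}{2\|B\|^2}I.$$

The Schur complement of $\operatorname{diag}(-2S,-\mu I)$ in $\Lambda(B)$ is then

$$-\frac\mu2I+\frac12BSB^\top\preceq-\frac\mu4I.$$

So (3) holds for any $X\succ0$, and (4) reduces to $K_{(\ell)}XK_{(\ell)}^\top\le1$ for $\ell=1,2$.

### A. Example 1: Every nonzero trajectory diverges

Let $n=1$ and $m=2$. Fix $k>1$, put $\delta=(k-1)/2$, and take

$$B=[\,1+\delta\ \ \ 1\,],\qquad K=[\,1\ \ {-k}\,]^\top,\qquad X=k^{-2},\qquad Z=KX,\qquad\mu=\delta k^{-2}.$$

Then $BK=-\delta$, so $BZ=-\mu$. The numbers $K_{(\ell)}^2X$ are $k^{-2}$ and $1$. Hence (3) and (4) hold.

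However, $\operatorname{sat}(u)=[\,1\ \ {-1}\,]^\top\operatorname{sign}\sigma$, and the closed loop is

$$\dot\sigma=\delta\operatorname{sign}\sigma.$$

Every solution with $\sigma_0\ne0$ diverges, so **(C1) and (C2) are false**. They also fail for the $z$-equation as printed in [5], which here reads $\dot z=\frac32\delta|\sigma|^{-1/2}\operatorname{sign}\sigma$. The case $k=3$ is the one quoted in Section I.

In this family, $\gamma=k$ and $X=k^{-2}$, with $k$ arbitrarily close to $1$. In Corollary 1(b), therefore, $\gamma\le1$ cannot be relaxed to $\gamma\le1+\varepsilon$, nor $X\succeq I$ to $X\succeq(1-\varepsilon)I$, for any $\varepsilon>0$.

### B. Example 2: A square input matrix

The failure does not depend on redundant actuators. Take $\mu=1/13$ and

$$B=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad X=\mu\begin{bmatrix}5&-2\\-2&1\end{bmatrix},\quad Z=-\mu B^{-1},\quad\text{so that}\quad K=\begin{bmatrix}1&3\\-3&-8\end{bmatrix}.$$

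The numbers $K_{(\ell)}XK_{(\ell)}^\top$ are $2/13$ and $1$, so (3) and (4) hold. At $\sigma=(a,0)$ with $a>0$, we have $u=(1,-3)$ and $\operatorname{sat}(u)=(1,-1)$, whence $\dot\sigma=(1,0)$. Thus $\sigma(t)=(a+t,0)$ is a solution for every $a>0$, and the origin is unstable.

### C. Example 3: The corrected condition permits saturation

Let $n=m=1$ and $B=\bar u_1=X=1$. Take $Z=-\frac32$, $Y=-\frac12$, $S=\frac12$, $\tilde Q=\frac14$ and $\mu=3$. The Schur complement of $\operatorname{diag}(-2S,-\mu)$ in $\Lambda(B)$ is $-2+1+\frac34<0$, and $(Z-Y)^2=1$. Hence (3) and (4) hold with $\gamma=1$, and Corollary 1(b) applies. Since $|u|=\frac32$, the actuator remains saturated until the origin is reached.

These examples concern the general theorem. They do not show that the two particular gains reported in [5] fail.

## V. Conclusion

Of the three assertions in the main theorem of [5], only the inclusion $\Omega\subset\mathcal D_u$ follows from its hypotheses. The other two hold, globally, once $\gamma\le1$ is added, and the threshold $1$ is sharp. Without that addition, the same LMIs still certify the two modified laws of Corollary 1(c). In each case the proof consists of inequality (6) and the derivative of $\|\sigma\|_P$. We leave undecided whether the factor $3^{1/4}$ in Proposition 1 can be replaced by $1$ without changing the LMI.
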